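# Geometric convergence in multichain Markov renewal programming with general holding times: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the optimal total reward $v(t)$ over a horizon of length $t$ in a finite undiscounted Markov renewal program with arbitrary chain structure. Holding times are positive and have an exponential moment. The expected one-transition rewards are Borel functions of the remaining time which approach their limits exponentially fast. Value-iteration is the case of unit holding times. For that case Schweitzer and Federgruen proved that $v(t)-tg$, with $g$ the maximal gain rate vector, converges geometrically if it converges at all.

We determine exactly when this statement holds for all such reward functions: each critical class must either be lattice, or have all its optimal subchains spread out. Under this condition every convergent solution is within $\exp\{C(1+B)-\gamma t\}$ of its limit, where $B$ bounds the transient part of the rewards and $C,\gamma$ do not depend on the solution. If moreover no class is lattice, the limit always exists. When the condition fails, convergence can be arbitrarily slow.

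KEY WORDS & PHRASES: *Markov renewal programming; value-iteration; geometric convergence; spread-out distributions; uniform error bounds.*

## 1. INTRODUCTION AND SUMMARY

The finite-horizon equations of undiscounted Markov renewal programming go back to JEWELL [5]:

$$v_i(t)=\max_{a\in A(i)}\Big\{r^a(t)+\sum_{j=1}^N\int_{(0,t]}v_j(t-s)\,F^a_j(ds)\Big\},\qquad i\in\Omega=\{1,\dots,N\},\ t\ge0. \tag{1.1}$$

Here $A(i)$ is the finite non-empty set of *pairs* $a=(i,k)$, with $k$ an alternative in state $i$. The measures $F^a_j$ on $(0,\infty)$ give the joint law of the next state $j$ and the holding time, and $G^a=\sum_jF^a_j$ is the law of the holding time. The number $r^a(t)$ is the expected reward until the next transition or the end of the horizon, terminal rewards included.

We assume throughout that, for a fixed $\alpha>0$,

$$\Phi=\max_a\int e^{\alpha s}\,G^a(ds)<\infty. \tag{1.2}$$

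A *program* consists of the measures $F^a_j$ and of numbers $q^a$. Borel functions $r^a$ are *admissible rewards with bound* $B$ if

$$|r^a(t)-q^a|\le Be^{-\alpha t}\qquad\text{for all } a \text{ and } t\ge0. \tag{1.3}$$

Let $g$ be the maximal gain rate vector of the program.

With unit holding times, (1.1) contains the value-iteration sequence $Q^nx$ of a Markov Decision Problem (MDP). SCHWEITZER & FEDERGRUEN [12, th. 4.2] proved that $Q^nx-ng$ converges geometrically whenever it converges. Their contraction factor depends on $x$. They obtain a uniform *ultimate* rate, and uniformity on bounded sets under an additional chain and aperiodicity condition. ZIJM [14] gave a simpler proof with a bound on the rate, and LINS [8] extended the theorem to piecewise affine nonexpansive maps in finite dimension.

MDPs with converging parameters are treated in [4]. More recent work gives geometric bounds when the optimal policy is unique, unichain and aperiodic [9], and sublinear bounds for modified iterations in the multichain case [6], [16]. For continuous-time Markov decision chains, convergence is due to LEMBERSKY [7] and its exponential rate to ZIJM [15].

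These results concern dynamics on a finite-dimensional space. For general holding times, (1.1) depends on the whole past of $v$, and the compactness arguments of [8] and [12] are not available. Without decisions there is the exponential renewal theorem of STONE [13] for spread-out laws, but its proof is linear. We know of no earlier rate theorem for the multichain equation (1.1) with general holding times.

The theorem of [12] is in fact false for (1.1), already with one state and two alternatives (example 1). We show that its exact range of validity is given by the following condition, whose terms are defined in section 2.

**(H):** *Every critical class is either lattice, or has all of its optimal subchains spread out.*

Condition (H) holds, for instance, if all holding times are integers, or if every $G^a$ has an absolutely continuous component. It allows classes of both types in one program, and it imposes nothing further on the holding times of non-critical pairs. Under (1.2) and (1.3) we prove the following.

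* If (H) holds and $v_i(t)-tg_i$ converges on the lattice classes, then it converges in every state, and the error is at most $\exp\{C(1+B)-\gamma t\}$ (th. 4.4). The constant $C$ depends only on the program and $\alpha$. The rate $\gamma$ does not even depend on the $q^a$.
* If (H) fails, there are admissible rewards for which $v(t)-tg$ converges more slowly than any prescribed rate (th. 5.2).

The first result also sharpens [12] in its own setting. It gives a single bound for all convergent starting vectors, with no chain or periodicity assumption, in which the delay before geometric decay is linear in $\|x\|$. This order of delay is best possible. We do not compute the best $\gamma$.

Section 2 fixes the notation and removes the initial phase. Section 3 proves a Harnack-type inequality within a critical class, which takes the place of compactness. Section 4 contains the geometric convergence theorem, and section 5 its converse.

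## 2. NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ for the maximum norm. Equation (1.1) has a unique locally bounded Borel solution. Indeed, on each $[0,T]$ its right-hand side is a contraction for the norm $\sup_te^{-t}\|v(t)\|$, since $\int e^{-s}G^a(ds)<1$. The same remark applies to the similar equations below.

For $a\in A(i)$, a vector $h$, and a function $y$ on $\Omega\times\mathbb R$, put

$$P^a_j=F^a_j(0,\infty),\quad H^a_j=\int s\,F^a_j(ds),\quad \Delta^ah=\sum_jP^a_jh_j-h_i,\quad F^ay(t)=\sum_j\int y_j(t-s)F^a_j(ds).$$

We use the solvability of the optimality equations (DENARDO & FOX [3]; [11]). It states that $\max_{a\in A(i)}\Delta^ag=0$ for all $i$, and that, with

$$L(i)=\{a\in A(i)\mid\Delta^ag=0\},\qquad L=\bigcup_iL(i),\qquad b^a(h)=q^a-\sum_jH^a_jg_j+\Delta^ah,$$

the set $V=\{h\mid\max_{a\in L(i)}b^a(h)=0\text{ for all }i\}$ is non-empty.

**Subchains and classes.** State $j$ is a *successor* of $a$ if $P^a_j>0$. The *graph* of a set of pairs has an arc from $i$ to $j$ when one of its pairs at $i$ has successor $j$. The set is *closed* if it contains a pair at every successor of each of its members.

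A *subchain* is a minimal non-empty closed set $S$, that is, the set of pairs used by a pure policy on one of its recurrent classes. Its stationary distribution $\pi$ satisfies $\sum_{a\in S}\pi_a\Delta^ah=0$ for every $h$. Hence $S\subseteq L$, and

$$b(S)=\sum_{a\in S}\pi_ab^a(h)$$

is independent of $h$ and non-positive. We call $S$ *optimal* if $b(S)=0$, which means that it earns the maximal gain rate.

A pair is *critical* if it lies in an optimal subchain, and a state is critical if it carries such a pair. Every arc of the graph of the critical pairs lies on a cycle. So the critical states split into strongly connected *critical classes*, which critical pairs never leave. This decomposition is that of [11]; see also [1]. Note that

$$b^a(h)\le0\ \text{ for all } a\in L\quad\Longrightarrow\quad b^a(h)=0\ \text{ for all critical } a. \tag{2.1}$$

In particular, every subchain of critical pairs is optimal.

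A subchain $S$ is *spread out* if some convolution $G^{a_1}*\dots*G^{a_p}$ with $a_1,\dots,a_p\in S$, repetitions allowed, is not singular with respect to Lebesgue measure. A class is *smooth* if all its optimal subchains are spread out.

The *uniform policy* of a class chooses uniformly among the critical pairs at each state. The class is *lattice* if, under this policy, the return time to some state $i_0$ is concentrated on $d\mathbb Z$ for some $d>0$. Thus (H) says that every class is lattice or smooth. No class is both.

In a lattice class, the durations of all paths from $i$ to $i_0$ lie almost surely in one coset $d_i+d\mathbb Z$, as one sees by prefixing a fixed path from $i_0$ to $i$. So for critical $a\in A(i)$, the measure $F^a_j$ is concentrated on $d_i-d_j+d\mathbb Z$. It follows that all return times have the same span, and we take $d$ to be this span.

The *fibres* of a lattice class $R$ are the sets $\{(i,t)\mid i\in R,\ t-d_i\in\rho+d\mathbb Z\}$, $\rho\in\mathbb R$. A smooth class $R$ has the single fibre $R\times\mathbb R$.

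**Constants.** After multiplying all rewards by a positive constant, we may assume that

$$b(S)\le-1\quad\text{for every non-optimal subchain } S. \tag{2.2}$$

The letter $\kappa$ denotes positive constants which depend only on $\alpha$ and the $F^a_j$, and which may change from line to line. Dependence on a set of pairs, such as the set of critical pairs, is harmless because there are only finitely many such sets. Constants denoted by $C$ may also depend on the $q^a$.

**The controlled process.** A *strategy* is a measurable non-anticipating rule for choosing pairs. Started at the point $(i,t)$, it generates states $X_n$, pairs $a_n$ and remaining times $t_n$, with $(X_0,t_0)=(i,t)$. We let the process continue after $t_n$ has become negative, and put $\nu(u)=\min\{n\mid t_n<u\}$. A strategy which uses only critical pairs is called *critical*. It keeps $(X_n,t_n)$ in its initial fibre almost surely.

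**LEMMA 2.1.** *For every strategy, every starting time $t\ge u$ and every $x\ge0$:*

(a) $\ E\sum_{n<\nu(u)}e^{-\alpha(t_n-u)}\le\kappa$; *in particular* $E\nu(u)\le\kappa e^{\alpha(t-u)}$.

(b) $\ P(t_{\nu(u)}<u-x)\le\kappa e^{-\alpha x}$.

**PROOF.** We may take $u=0$. Let $\psi(t)=e^{-\alpha\max(t,-1)}\le e^\alpha$. For $t\ge0$ we have $\psi(t-s)\ge e^{-\alpha t}e^{\alpha\min(s,1)}$. So while $t_n\ge0$, the conditional mean increment of $\psi(t_n)$ is at least a fixed positive multiple of $e^{-\alpha t_n}$. Summing gives (a).

By (1.2), a step from $t_n$ ends below $-x$ with conditional probability at most $\Phi e^{-\alpha(t_n+x)}$. Hence (b) follows from (a). □

Suppose $y$ is bounded on every half-line $(-\infty,T]$ and satisfies $y_i(t)=\max_a\{c^a(t)+F^ay(t)\}$ for $t\ge0$. Here the $c^a$ are locally bounded and the maximum runs over a given subset of $A(i)$. Write $Y_n=y_{X_n}(t_n)$. For every strategy using these pairs and every stopping time $\tau\le\nu(0)$, optional stopping gives

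$$y_i(t)\ge E\Big[\sum_{n<\tau}c^{a_n}(t_n)+Y_\tau\Big]. \tag{2.3}$$

Equality holds for the *greedy* strategy, which always takes the first maximizing pair.

We need three classical facts from renewal theory (ASMUSSEN [2], chapters I, V and VI). Consider a renewal process with finite delay and with interarrival law $G$ of finite mean $\mu$. Let $O_x$ be the distance from $x$ to the next renewal.

* **(R1)** If $G$ is lattice with span $d$ and the delay lies in $\rho+d\mathbb Z$, then the probability of a renewal at $\rho+nd$ tends to $d/\mu$.
* **(R2)** If $G$ is non-lattice, then $O_x$ converges weakly to the law with density $G(s,\infty)/\mu$, $s>0$.
* **(R3)** If some convolution power of $G$ is non-singular, this convergence holds in total variation.

**LEMMA 2.2.**

(a) *In a closed set of pairs with strongly connected graph, every pair lies in a subchain contained in that set.*

(b) *If $b^a(h)\le0$ on $L$, there is a vector $\zeta$ with $\|\zeta\|\le\kappa$ such that*
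$$1\{a\text{ is not critical}\}+\Delta^a\zeta\le\kappa|b^a(h)|,\qquad a\in L.$$

(c) *There is $h^\circ\in V$ with $b^a(h^\circ)<0$ for every non-critical $a\in L$ at a critical state.*

**PROOF.** (a) Let $a$ be a pair at $i$. Use $a$ at $i$, and at every other state use a pair with a successor closer to $i$. Then $i$ is recurrent under this policy.

(b) Let $A'=\{a\in L\mid b^a(h)>-1\}$. By (2.2), every subchain in $A'$ is optimal. Fix a non-critical $a\in A'$.

Suppose there were weights $\mu\ge0$ on $A'$ with $\mu_a>0$ and $\sum_{a'}\mu_{a'}\Delta^{a'}=0$. After normalization they would be stationary state-action frequencies of a randomized policy, so all states in their support would be recurrent. By (a), the pair $a$ would lie in a subchain of $A'$ and so be critical.

Farkas' lemma therefore gives a vector $\zeta$ with $\Delta^{a'}\zeta\le0$ on $A'$ and $\Delta^a\zeta\le-1$. Add these vectors over all non-critical $a\in A'$. The sum can be chosen to depend only on $A'$ and the $P^a_j$, and it satisfies the inequality on $A'$. Outside $A'$ we have $|b^a(h)|\ge1$, so it suffices to take $\kappa\ge1+2\|\zeta\|$.

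(c) Take $h\in V$ and $h'=h+\zeta/\kappa$, with $\zeta,\kappa$ from (b). Then $b^a(h')\le0$ on $L$, strictly so for non-critical pairs. The map $(Tx)_i=x_i+\max_{a\in L(i)}b^a(x)$ is monotone, commutes with the addition of constants and fixes $h$. Since $Th'\le h'$, the iterates $T^nh'$ decrease to some $h^\circ\in V$. By (2.1) and induction they equal $h'$ on the critical states. Thus $b^a(h^\circ)\le b^a(h')$ for every pair at a critical state. □

**The error equation.** Given a vector $h$, let $y(t)=v(t)-tg-h$ for $t\ge0$ and $y(t)=0$ for $t<0$. Then (1.1) is equivalent to

$$y_i(t)=\max_{a\in A(i)}\{t\Delta^ag+b^a(h)+\varepsilon^a(t)+F^ay(t)\},\qquad t\ge0, \tag{2.4}$$

where

$$\varepsilon^a(t)=r^a(t)-q^a-\sum_j\int_{(t,\infty)}\big((t-s)g_j+h_j\big)F^a_j(ds). \tag{2.5}$$

The last sum is at most $\Phi(\|g\|/\alpha+\|h\|)e^{-\alpha t}$ in absolute value.

The *restart* of $y$ at $u\ge0$ is the function equal to $y(t+u)$ for $t\ge0$ and to $0$ for $t<0$. The discarded past is absorbed by replacing $\varepsilon^a(t+u)$ with $\varepsilon^a(t+u)+\sum_j\int_{(t,\infty)}y_j(t+u-s)F^a_j(ds)$. If $|\varepsilon^a(t)|\le\sigma e^{-\alpha t}$, this new term is bounded by

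$$\Big(\sigma e^{-\alpha u}+\Phi\sup_{w<u}e^{-\alpha(u-w)}\|y(w)\|\Big)e^{-\alpha t}. \tag{2.6}$$

A Borel function $y$ vanishing for $t<0$ is called an *error function of size* $\sigma>0$ if, for some $h$ and some $\varepsilon^a$,

$$y_i(t)=\max_{a\in L(i)}\{b^a(h)+\varepsilon^a(t)+F^ay(t)\},\qquad \|y(t)\|\le\sigma,\qquad|\varepsilon^a(t)|\le\sigma e^{-\alpha t}\qquad(t\ge0), \tag{2.7}$$

$$\liminf_{t\to\infty}y_i(t)=0\ \text{ for all } i,\qquad\lim_{t\to\infty}y_i(t)=0\ \text{ for } i \text{ in a lattice class}. \tag{2.8}$$

Fatou's lemma then gives $b^a(h)\le0$ on $L$, so (2.1) applies. We abbreviate $b^a(h)$ to $b^a$.

**LEMMA 2.3.** *Let the rewards be admissible with bound $B$.*

(a) $\|v(t)-tg\|\le C(1+B)$ *for all $t\ge0$.*

(b) *Suppose $v_i(t)-tg_i$ converges on the lattice classes, and let $h_i=\liminf_{t\to\infty}(v_i(t)-tg_i)$ for all $i$. Then for some $u\le C(1+B)$, the restart at $u$ of $v(t)-tg-h$ is an error function of size $C(1+B)$.*

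**PROOF.** Write (2.4) with a fixed element $h$ of $V$. For every pair, $t\Delta^ag+b^a(h)\le Ce^{-\alpha t}$, because the left side is non-positive on $L$ and tends to $-\infty$ off $L$. Apply (2.3) and lemma 2.1(a), first to the greedy strategy and then to a policy in $L$ with $b^a(h)=0$. This gives the upper and the lower bound in (a).

By (a), no pair outside $L$ attains the maximum once $t\ge C(1+B)$. The maximizing pairs in (2.4) do not depend on $h$. Since the vector $h$ of part (b) has $\|h\|\le C(1+B)$, part (b) follows from (2.5) and (2.6). □

## 3. THE EVOLUTION WITHIN A CRITICAL CLASS

In this section and the next we assume (H). We first show that in a smooth class no strategy can concentrate the elapsed time on a very small set. The proof uses the standard device of drawing the outcomes of each pair in advance.

**LEMMA 3.1.** *For each smooth class there are an integer $n$ and an integrable function $f\ge0$ such that*
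$$P(t_0-t_n\in Z)\le\tfrac12+\int_Zf(s)\,ds$$
*for every critical strategy started in the class and every Borel set $Z$.*

**PROOF.** Let the class have $m$ critical pairs. Give each pair $a$ its own list of independent outcomes (next state, holding time) with law $F^a$. The $k$-th use of $a$ reads the $k$-th entry of its list.

For each optimal subchain $S$ of the class, fix pairs $c_1,\dots,c_p\in S$ and a Borel set $D_S$ such that the restriction of $G^{c_1}*\dots*G^{c_p}$ to $D_S$ is non-zero and absolutely continuous. A *witness* for $S$ consists of $p$ distinct entries, taken from the lists of $c_1,\dots,c_p$ respectively, whose holding times have their sum in $D_S$.

By the law of large numbers we can choose $k_0<k_1<\dots<k_m$ so that each of the following events has probability at least $3/4$:

(i) every $S$ has a witness among the first $k_0$ entries of the lists;

(ii) for all $r<m$, every successor of every pair $a$ occurs more than $mk_r$ times among the first $k_{r+1}$ entries of the list of $a$.

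Put $n=mk_m$, and let $A_r$ be the set of pairs used at least $k_r$ times in the first $n$ steps. Then $A_0\supseteq\dots\supseteq A_m\ne\emptyset$, so $A_r=A_{r+1}$ for some $r$. On the event (ii), every successor of a pair in $A_{r+1}$ is left at least $mk_r$ times, and therefore carries a pair of $A_r$. Thus $A_r$ is closed and contains an optimal subchain. Together with (i), this shows that with probability at least $1/2$ a witness is read during the first $n$ steps.

Restricted to the event that a given sequence of $n$ pairs is used, the joint law of the holding times is dominated by the product of the corresponding $G^a$. Under this product, the total time has an absolutely continuous law on the event that given positions form a witness. There are finitely many sequences and positions. Hence $P(t_0-t_n\in Z)\le1/2$ for every Lebesgue-null set $Z$.

Finally, the law of $t_0-t_n$ is dominated by $(\sum_aG^a)^{*n}$. Take for $f$ the density of the absolutely continuous part of this measure. □

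Let $D\subseteq\Omega\times\mathbb R$ be a Borel set and $u\le t$. We say that $D$ can be *followed from $(i,t)$ down to $u$* if some strategy started at $(i,t)$ gives probability at least $7/8$ to the event

$$\{a_n\text{ is critical and }(X_n,t_n)\in D,\ \text{ for all } n \text{ with } t_n\ge u\}.$$

In that case $i$ is critical and $(i,t)\in D$.

**LEMMA 3.2.** *There are $c\in(0,1)$ and $T_0>0$, depending only on $\alpha$ and the $F^a_j$, with the following property. Let $(i,t)$ lie in the fibre $\Lambda$, let $t\ge w$, and suppose $D$ can be followed from $(i,t)$ down to $w-T_0$. Then from every $(j,s)\in\Lambda$ with $s\ge w+T_0$, the uniform policy visits $D\cap(\Omega\times[w-T_0,w])$ with probability at least $c$.*

**PROOF.** By altering the given strategy from its first non-critical choice onwards, we may assume it is critical. Let $n$ be as in lemma 3.1 if the class is smooth, and $n=0$ if it is lattice. Put $\tau=\nu(w)+n$. By lemma 2.1(b) and Markov's inequality, there is a constant $x_0>0$ with $P(t_\tau<w-x_0)\le1/8$. If $T_0\ge x_0$, it follows that

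$$P\big((X_\tau,t_\tau)\in D'\big)\ge\tfrac34,\qquad\text{where } D'=D\cap\Lambda\cap(\Omega\times[w-x_0,w]). \tag{3.1}$$

Suppose the class is lattice, and pick $(i',t')\in D'$. Under the uniform policy from $(j,s)$, the elapsed times of the visits to $i'$ form a delayed renewal process of span $d$ on $d_j-d_{i'}+d\mathbb Z$. This coset contains $s-t'$, and $s-t'\ge T_0$. As there are finitely many pairs $(j,i')$, the assertion follows from (R1) for $T_0$ large.

Suppose the class is smooth. Apply lemma 3.1 conditionally on the history at $\nu(w)$. Since $f$ is integrable, its integral over any set of sufficiently small measure is below $1/8$. So (3.1) forces the projection of $D'$ on the time axis to have measure at least a constant $\lambda_0>0$.

Choose $x_1>0$ such that every return time of the uniform policy exceeds $x_1$ with probability at least $1/2$. There are a state $i'$ and a time $t'\le w$ such that
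$$\{s'\in[t'-x_1,t']\mid(i',s')\in D'\}$$
has measure at least $\lambda_1=\lambda_0/(N\lceil x_0/x_1\rceil)$.

Some convolution of measures $F^a_j$, with $a$ critical in the class, is non-singular. The corresponding transitions can be embedded in a closed path through $i'$. Hence a convolution power of the return time law of $i'$ is non-singular, and (R3) applies to the visits to $i'$. The limiting density of $O_{s-t'}$ is at least $1/(2\mu)$ on $(0,x_1)$, where $\mu$ is the mean return time. For $T_0$ large, $D'$ is therefore visited with probability at least $\lambda_1/(4\mu)$. □

Iterating this estimate, as in the classical arguments of Doeblin and Harnack type, carries a lower bound from the paths of one strategy to a whole fibre.

**LEMMA 3.3.** *Let $y$ be an error function of size $\sigma$. Let $\ell\ge2T_0$ be an integer, $u\ge0$ and $t\ge u+\ell^2$. Suppose $\{y\ge\lambda\}$ can be followed from $(i,t)$ down to $u$, and let $\Lambda$ be the fibre of $(i,t)$. Then*
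$$y_j(s)\ge\lambda-\kappa\sigma e^{-\ell/\kappa}\qquad\text{for all }(j,s)\in\Lambda\text{ with }s\ge u+\ell^2.$$

**PROOF.** Put $\omega(w)=\sup\{(\lambda-y_j(s))^+\mid(j,s)\in\Lambda,\ s\ge w\}$. Since $\lambda\le y_i(t)\le\sigma$, we have $\lambda-y\le2\sigma$ everywhere.

Let $w=u+r\ell$ with $0\le r<\ell$, and put $w'=w+\ell/2$. Start the uniform policy at $(j,s)\in\Lambda$ with $s\ge w+\ell$. Stop it when it visits $\{y\ge\lambda\}$, or at $\nu(w'-T_0)$ if that comes first.

By lemma 3.2, applied at $w'$, it stops in $\{y\ge\lambda\}$ with probability at least $c$. By lemma 2.1(b), it stops below $w$ with probability at most $\kappa e^{-\alpha\ell/2}$. The pairs used have $b^a=0$, and by lemma 2.1(a) the terms $\varepsilon^a$ contribute at most $\kappa\sigma e^{-\alpha\ell/2}$. So (2.3) gives
$$\omega(w+\ell)\le(1-c)\,\omega(w)+\kappa\sigma e^{-\alpha\ell/2}.$$
After $\ell$ steps, $\omega(u+\ell^2)\le2\sigma(1-c)^\ell+c^{-1}\kappa\sigma e^{-\alpha\ell/2}$. □

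## 4. GEOMETRIC CONVERGENCE UNDER CONDITION (H)

Let $y$ be an error function of size $\sigma$. We bound $y$ from above, and then use this to bound it from below.

Suppose $y\le M$ on $[u,\infty)$, where $u\ge0$ and $0<M\le\sigma$. Start the greedy strategy at $(i,t)$ with $t\ge u+\ell$. Then for every stopping time $\tau\le\nu(u+\ell)$,

$$E\Big[\sum_{n<\tau}|b^{a_n}|+(M-Y_\tau)^+\Big]\le M-y_i(t)+\kappa\sigma e^{-\alpha\ell}. \tag{4.1}$$

Indeed, equality in (2.3) gives $E[\sum_{n<\tau}|b^{a_n}|+M-Y_\tau]=M-y_i(t)+E\sum_{n<\tau}\varepsilon^{a_n}(t_n)$. Moreover $(Y_\tau-M)^+\le\sigma1\{t_\tau<u\}$. Lemma 2.1 now yields (4.1).

Put $\eta=1/50$ and
$$\ell(M)=\lceil\ell_0(\sigma/M)^{1/4}\rceil.$$
The constant $\ell_0\ge\max(1,2T_0)$ is chosen so that, for $\ell\ge\ell_0$, the factors $\kappa e^{-\alpha\ell}$ and $\kappa e^{-\ell/\kappa}$ in lemma 2.1(b), lemma 3.3 and (4.1) are all at most $\eta\ell^{-4}$. For $\ell=\ell(M)$, the remainder terms in lemma 3.3 and (4.1) are then at most $\eta M$, and the bound in lemma 2.1(b) with $x=\ell$ is at most $\eta$.

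**LEMMA 4.1.** *If $0<\delta\le\min(\sigma,1)$, then $y_i(t)\le\delta$ for all $i$ and all $t\ge\kappa\sigma/\delta$. Consequently $y(t)\to0$ and $h\in V$.*

**PROOF.** Suppose $y\le M$ on $[u,\infty)$, with $0<M\le\sigma$, and let $\ell=\ell(M)$. We claim that there is an integer $I\le\kappa(1+M)$ such that

$$y_i(t)\le(1-\eta)M\qquad\text{for all } i \text{ and all } t\ge u+\ell+I(\ell^2+\ell). \tag{4.2}$$

Suppose (4.2) fails at $(i,t)$, and start the greedy strategy there. The right side of (4.1) is at most $2\eta M$. We exclude three events.

First, stop in (4.1) as soon as $Y_n<M/2$. This shows that the probability of $Y_n<M/2$ for some $n<\nu(u+\ell)$ is at most $4\eta$.

Second, sum the inequality of lemma 2.2(b) along the path. By (4.1), the expected number of non-critical pairs used before $\nu(u+\ell)$ is at most $\kappa_1(1+M)$ for a constant $\kappa_1$. Take $I=\lceil\kappa_1(1+M)/\eta\rceil$. Among the $I$ consecutive intervals of length $\ell^2+\ell$ starting at $u+\ell$, there is then one, say $[w,w+\ell^2+\ell)$, in which a non-critical pair is used with probability at most $\eta$.

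Third, at the epoch $\nu(w+\ell^2+\ell)$ the remaining time is below $w+\ell^2$ with probability at most $\eta$.

Since $1-6\eta>7/8$, conditioning at this epoch gives a point $(i',t')$ with $t'\ge w+\ell^2$ from which $\{y\ge M/2\}$ can be followed down to $w$. By lemma 3.3, $y\ge M/2-\eta M>0$ at all sufficiently late points of its fibre. This contradicts (2.8), for a smooth as well as for a lattice class, and proves (4.2).

Thus the bound $M$ is lowered to $(1-\eta)M$ within time $\kappa(1+M)(\sigma/M)^{1/2}$. Start with $u=0$, $M=\sigma$, and repeat as long as $M>\delta$. Summing two geometric series, the total time is at most $\kappa((\sigma/\delta)^{1/2}+\sigma)\le\kappa\sigma/\delta$.

As $\delta$ can be arbitrarily small, (2.8) gives $y(t)\to0$. Letting $t\to\infty$ in (2.7) gives $h\in V$. □

**LEMMA 4.2.** *If $0<\delta\le\min(\sigma,1/50)$, then $\|y(t)\|\le\kappa\delta$ for all $t\ge\kappa\sigma/\delta$.*

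**PROOF.** By lemma 4.1, $y\le\delta$ on $[u,\infty)$ with $u=\kappa\sigma/\delta$. Put
$$\ell=\ell(\delta),\qquad u'=u+\ell+\ell^2\le\kappa\sigma/\delta,\qquad A'=\{a\in L\mid b^a\ge-48\delta\}.$$
The set $A'$ contains all critical pairs. It also contains a pair at every state, because $h\in V$.

Let $R$ be a strongly connected component of the graph of $A'$ which no arc leaves. By lemma 2.2(a), each pair of $A'$ at a state of $R$ lies in a subchain $S\subseteq A'$. Since $b(S)\ge-48\delta>-1$, this subchain is optimal. Hence these pairs are critical, and $R$ is a critical class.

Let $\Lambda$ be any fibre of $R$. As $y\to0$, it contains a point $(i,t)$ with $t\ge u'$ and $y_i(t)\ge-\delta$. Start the greedy strategy there. With $M=\delta$, the right side of (4.1) is at most $3\delta$. So each of the following events has probability at most $1/16$:

* a pair outside $A'$ is used before $\nu(u+\ell)$;
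* $Y_n<-48\delta$ for some $n<\nu(u+\ell)$.

Therefore $\{y\ge-48\delta\}$ can be followed from $(i,t)$ down to $u+\ell$. Lemma 3.3 applies, and since $\Lambda$ was arbitrary,

$$y_j(s)\ge-49\delta\qquad\text{for all } j\in R,\ s\ge u'. \tag{4.3}$$

Let $R'$ be the union of all such components. From every state, $R'$ can be reached in the graph of $A'$. Choose a pure policy in $A'$ which at each state outside $R'$ has a successor closer to $R'$. The expected number of steps and the expected time it needs to reach $R'$ are at most $\kappa$.

Start this policy at any $(i,t)$ with $t\ge u'+\sigma/\delta$, and stop it on reaching $R'$ or at $\nu(u')$. By Markov's inequality it stops below $u'$ with probability at most $\kappa\delta/\sigma$. By (2.3), lemma 2.1(a) and (4.3),
$$y_i(t)\ge-48\kappa\delta-\kappa\sigma e^{-\alpha u'}-49\delta-\kappa\delta.$$
Since $u'\ge\ell(\delta)$, the second term is also of order $\delta$. □

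**LEMMA 4.3.** *There is $T>0$, depending only on $\alpha$ and the $F^a_j$, such that every error function of size $\sigma$ satisfies $\|y(t)\|\le2^{\,2\sigma+1-t/T}$ for all $t\ge0$.*

**PROOF.** Restart $y$ at least $\sigma/(\alpha\delta)$ later than the time given by lemma 4.2. Since $\sigma e^{-\sigma/\delta}\le\delta$, the bracket in (2.6) is at most $\kappa\delta$. So there is a constant $\kappa_2\ge25$ such that, for $\delta\le\min(\sigma,1/50)$, every restart at a time $u\ge\kappa_2\sigma/\delta$ is an error function of size $\kappa_2\delta$.

Take $\delta=\min(\sigma,1)/(2\kappa_2)$ and $T=2\kappa_2^2$. Then the restart at $T\max(\sigma,1)$ has size $\min(\sigma,1)/2$. By induction, $\|y(t)\|\le2^{-m}$ for $t\ge T(\sigma+m)$ and $m\ge1$. For $t<T(\sigma+1)$, use $\|y(t)\|\le\sigma\le2^\sigma$. □

**THEOREM 4.4** (Geometric convergence). *Assume (1.2) and (H). There are $\gamma>0$, depending only on $\alpha$ and the $F^a_j$, and $C<\infty$, depending in addition on the $q^a$, with the following property. Let the rewards be admissible with bound $B$, and suppose $v_i(t)-tg_i$ converges for every $i$ in a lattice class. Then $v^*=\lim_{t\to\infty}(v(t)-tg)$ exists, belongs to $V$, and*

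$$\|v(t)-tg-v^*\|\le\exp\{C(1+B)-\gamma t\},\qquad t\ge0. \tag{4.4}$$

*In particular, if all optimal subchains are spread out, (4.4) holds for all admissible rewards.*

**PROOF.** Lemma 2.3(b) provides an error function of size $C(1+B)$ after a time $u\le C(1+B)$. Lemmas 4.1 and 4.3 give the assertions for $t\ge u$, with $\gamma=(\log2)/T$. For $t<u$, use lemma 2.3(a) and enlarge $C$. Undoing the scaling (2.2) affects only $C$. □

Now consider an MDP, with $(Qx)_i=\max_{a\in A(i)}\{q^a+\sum_jP^a_jx_j\}$. By [10] there is an integer $J\ge1$ such that $u_r(x)=\lim_n\,(Q^{nJ+r}x-(nJ+r)g)$ exists for all $x$ and $0\le r<J$.

**COROLLARY 4.5.** *For every finite MDP there are $C,\gamma>0$ such that:*

(a) *for every $x$ for which $v^*=\lim_n(Q^nx-ng)$ exists, and every $n$,*
$$\|Q^nx-ng-v^*\|\le\exp\{C(1+\|x\|)-\gamma n\};$$

(b) *for every $x\in\mathbb R^N$, every $n$ and $0\le r<J$,*
$$\|Q^{nJ+r}x-(nJ+r)g-u_r(x)\|\le\exp\{C(1+\|x\|)-\gamma n\}.$$

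**PROOF.** Take unit holding times. For $a\in A(i)$, put $r^a(t)=x_i$ if $t<1$ and $r^a(t)=q^a$ if $t\ge1$. Then $v(t)=Q^{\lfloor t\rfloor}x$, every class is lattice, and we may take $B\le C(1+\|x\|)$. This gives (a). For (b), note as in [12] that $Q^J$ is the operator of a finite MDP with gain $Jg$, and apply (a) to it at the vectors $Q^rx$. □

**REMARK 1.** The term $C(1+B)$ in (4.4) cannot be replaced by $o(B)$. In example 3 of [12], $g=0$ and $Q^n(0,x)=(0,\max(0,x-n))$ for $x\ge0$. The error therefore stays at least $1$ as long as $n\le x-1$.

**REMARK 2.** Th. 4.4 also contains the convergence theorems of [7] and [15] for a continuous-time chain $w_i'=\max_{a\in A(i)}\{q^a+\lambda\Delta^aw\}$, written here in uniformized form. The function $v=w+w'/\lambda$ satisfies
$$w(t)=e^{-\lambda t}w(0)+\int_0^t\lambda e^{-\lambda s}v(t-s)\,ds.$$
So $v$ solves (1.1) with exponential holding times and with $r^a(t)=q^a/\lambda+e^{-\lambda t}\sum_jP^a_jw_j(0)$. All classes are smooth.

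## 5. THE NECESSITY OF CONDITION (H)

Two alternatives which satisfy (H) separately may fail to give geometric convergence together.

**EXAMPLE 1.** There is one state. One alternative has holding time $1$, and the other has an exponential holding time of mean $1$. The only reward is the terminal reward $-\min(|t_{\nu(0)}+\frac12|,1)$. These rewards are admissible, with $q^a=0$ and $g=0$.

For small $\rho>0$, use the exponential alternative until the remaining time is within $\rho$ of $\frac12+\mathbb Z$, and unit steps afterwards. This shows that $\liminf v(t)\ge-\rho$, so $v(t)\to0$.

Now start at an integer $n$. Any strategy makes on average at most $n+1$ exponential steps. Each of them lands within $\rho$ of $\frac12+\mathbb Z$ with probability at most $4\rho$, while unit steps preserve the distance to this set. Taking $\rho=1/(8(n+1))$ gives
$$v(n)\le-\frac1{16(n+1)}.$$

We show that slow convergence occurs in every program violating (H). The rewards constructed for this are Borel functions, in general discontinuous.

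Fix a critical class $R$. For a bounded Borel function $\varphi$ on $(-\infty,0)$, define $z^\varphi$ on $R\times\mathbb R$ by

$$z^\varphi_i(t)=\varphi(t)\quad(t<0),\qquad z^\varphi_i(t)=\max_{a\in A(i)\text{ critical}}F^az^\varphi(t)\quad(t\ge0). \tag{5.1}$$

By (2.3), $z_i^\varphi(t)$ is the maximum of $E\varphi(t_{\nu(0)})$ over the critical strategies. We write $z^Z$ when $\varphi$ is the indicator of $Z$.

**LEMMA 5.1.** *Suppose $R$ is neither lattice nor smooth, and let $\omega(t)>0$ tend to $0$. Then there is $\varphi$ with $|\varphi|\le1$, $z^\varphi(t)\to0$ and $\limsup_{t\to\infty}\|z^\varphi(t)\|/\omega(t)=\infty$.*

**PROOF.** Call a set $Z\subset(-\infty,0)$ *thin* if it is compact and Lebesgue-null. Let $Z(\rho)$ be its closed $\rho$-neighbourhood, with $\rho$ so small that $Z(\rho)\subset(-\infty,0)$. Thin sets have two properties.

(i) *For almost every $t\ge0$, $z^Z(t)=0$ and $z^{Z(\rho)}(t)\to0$ as $\rho\downarrow0$.* Let $\bar G=\sum_aG^a$. By Fubini's theorem, almost every $t$ satisfies $\bar G^{*n}(t-Z)=0$ for all $n$. By lemma 2.1(a),
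$$z_i^{Z(\rho)}(t)\le\kappa e^{\alpha t}/m+\sum_{n\le m}\bar G^{*n}(t-Z(\rho)).$$
Let $\rho\downarrow0$ and then $m\to\infty$.

(ii) *$z^Z$ is upper semicontinuous.* By Fatou's lemma, the successive approximations for (5.1), started from $0$, are non-negative and upper semicontinuous. They converge locally uniformly.

*Case I: $z^Z(t)\to0$ for every thin $Z$.* Choose $s_m\to\infty$ with $\omega(s_m)\le4^{-m}$, $m\ge1$. Let $S$ be an optimal subchain in $R$ which is not spread out, and let $i$ be one of its states. Under the policy of $S$, started at $(i,s_m)$, the law of $t_{\nu(0)}$ is singular. It therefore gives mass at least $1/2$ to some thin set $Z_m$.

Put $\varphi=\sum_m2^{-m}1_{Z_m}$. Then $0\le z^\varphi\le\sum_m2^{-m}z^{Z_m}\to0$, while $z^\varphi_i(s_m)\ge2^{-m-1}$.

*Case II: $\mu=\limsup_{t\to\infty}\|z^Z(t)\|>0$ for some thin $Z$.* We first show that there are thin sets for which this upper limit is arbitrarily close to $1$.

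Let $\delta>0$, and choose $u_0\ge0$ with $z^Z\le\mu+\delta$ on $[u_0,\infty)$. By (i) and lemma 2.1(b), we can choose $u>u_0$ such that $z^Z(u)=0$ and such that $P(t_{\nu(u)}<u_0)\le\delta$ from every starting time $t\ge u$. By (i) and (ii), the set
$$Z'=\{t-u\mid u_0\le t\le u,\ \|z^Z(t)\|\ge\mu/2\}$$
is thin.

There are arbitrarily late points with $z^Z_i(t)\ge\mu-\delta$. Run the greedy strategy for (5.1) from such a point until $\nu(u)$, and let $Y$ be the final value of $z^Z$. Then $EY\ge\mu-\delta$ and $E(Y-\mu-\delta)^+\le\delta$. Hence $E(\mu+\delta-Y)^+\le3\delta$, and $P(Y<\mu/2)\le6\delta/\mu$. Shifting time by $u$ gives
$$\limsup_{t\to\infty}\|z^{Z'}(t)\|\ge1-\delta-6\delta/\mu.$$

So we may choose thin sets $Z_l$, $l\ge1$, with $\limsup\|z^{Z_l}(t)\|>\lambda_l:=1-2^{-l}$. Choose $s_m\to\infty$ outside the exceptional sets in (i) for all the $Z_l$, with $\omega(s_m)\le4^{-m}$. Then choose $U_l=Z_l(\rho_l)$ with $\|z^{U_l}(s_m)\|\le2^{-l}$ for all $m<l$, and put $\psi=\sup_l\lambda_l1_{U_l}$.

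Since $\psi\le1-2^{-m}+2^{-m}\sum_{l>m}1_{U_l}$, we have

$$z^\psi_i(s_m)\le1-2^{-m-1},\qquad i\in R. \tag{5.2}$$

It remains to show that $z^\psi\to1$. Fix $l$. There are a state $i$ and arbitrarily large times $w$ with $z_i^{Z_l}(w)\ge\lambda_l$. Imitating the corresponding strategy from a slightly larger remaining time shows that $z^{U_l}_i\ge\lambda_l$ on $[w,w+\rho_l]$.

The class is not lattice. By (R2), from all sufficiently late starting points the uniform policy visits $\{i\}\times[w,w+\rho_l]$ with probability at least some $c_l>0$, independent of $w$.

Suppose $m_*=\liminf_t\min_jz_j^{U_l}(t)$ were below $\lambda_l$. Stop the uniform policy at this visit or at $\nu(w)$, apply (2.3), and let first the starting time and then $w$ tend to infinity. By lemma 2.1(b) we obtain $m_*\ge c_l\lambda_l+(1-c_l)m_*$, a contradiction.

Hence $\liminf_t z^\psi_j(t)\ge\lambda_l^2$ for all $j$ and $l$, so $z^\psi\to1$. By (5.2), $\varphi=\psi-1$ has the required properties. □

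**THEOREM 5.2.** *Assume (1.2), and suppose (H) fails. For every positive function $\omega(t)\to0$ there are admissible rewards for which $v^*=\lim_{t\to\infty}(v(t)-tg)$ exists and*
$$\limsup_{t\to\infty}\frac{\|v(t)-tg-v^*\|}{\omega(t)}=\infty.$$

**PROOF.** Take $R$ and $\varphi$ from lemma 5.1, and $h^\circ$ from lemma 2.2(c). Call $a\in L$ *tight* if $b^a(h^\circ)=0$. Choose $\delta>0$ with $b^a(h^\circ)\le-3\delta$ for all other $a\in L$.

For $t<0$, let $y_i(t)=\delta\varphi(t)$ if $i\in R$ and $y_i(t)=0$ otherwise. For $t\ge0$, define $y$ by
$$y_i(t)=\max_{a\in L(i)\text{ tight}}F^ay(t).$$
Then $|y|\le\delta$. At a critical state the tight pairs are exactly the critical ones. So $y=\delta z^\varphi$ on $R$, and $y=0$ on the other critical classes.

We check that $y\to0$ in the remaining states as well. Let $\bar y_i=\limsup_ty_i(t)$. By Fatou's lemma, each $i$ has a tight pair with $\bar y_i\le\sum_jP^a_j\bar y_j$. At the states where $\bar y$ is maximal, these pairs form a closed set. This set contains a subchain, which is optimal because its pairs are tight. So the maximum of $\bar y$ is attained at a critical state and equals $0$. The same argument, with the inequality reversed, shows that $\min_i\liminf_ty_i(t)=0$.

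For $a\notin L$, choose a bounded Borel function $p^a\ge0$ of bounded support with $t\Delta^ag+b^a(h^\circ)-p^a(t)\le-3\delta$ for all $t\ge0$. For $a\in L$, let $p^a=0$. Put
$$\varepsilon^a(t)=-p^a(t)+\sum_j\int_{(t,\infty)}y_j(t-s)F^a_j(ds)=O(e^{-\alpha t}).$$
Since $|y|\le\delta$, the function $y1_{\{t\ge0\}}$ solves (2.4) with $h=h^\circ$, and only tight pairs attain the maximum. Solving (2.5) for $r^a$ gives admissible rewards for which $v(t)=tg+h^\circ+y(t)$. □

Theorems 4.4 and 5.2 together give the characterization announced in section 1.

**COROLLARY 5.3.** *For a program satisfying (1.2), the following are equivalent:*

(a) *Condition (H) holds.*

(b) *For all admissible rewards, $v(t)-tg$ converges geometrically whenever it converges.*

(c) *There is a positive function $\omega(t)\to0$ such that, for all admissible rewards for which $v(t)-tg$ converges, the error is $O(\omega(t))$.*

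(d) *There are $C,\gamma>0$ such that (4.4) holds for all admissible rewards for which $v(t)-tg$ converges.* □
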